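# Facets with right-hand side 1 for disconnecting graphs: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the polytope of Oosten, Rutten and Spieksma for removing vertices from a graph so that no component keeps more than $c$ vertices. For $c\ge4$, they showed that its facet-defining inequalities with integral coefficients and right-hand side 1 fall into three classes. We add one auxiliary vertex, which turns the three classes into one, and obtain a short, self-contained proof of both directions of this characterization. The proof holds for every graph and every $c\ge3$.

*Keywords and Phrases:* clique partitioning, facets, vertex separators, polyhedral combinatorics.

## 1 Introduction

Let $G=(V,E)$ be a graph and $c$ a positive integer. The problem of *disconnecting graphs* (DG) asks for a smallest set of vertices whose removal leaves only components with at most $c$ vertices. It arises, for instance, in the decomposition of constraint matrices (Borndörfer, Ferreira and Martin, 1998). Oosten, Rutten and Spieksma (2007), hereafter ORS, associate a polytope $P(G,c)$ with DG. Another formulation is studied by Ben-Ameur, Mohamed-Sidi and Neto (2015), and a related polytope by Andres *et al.* (2026).

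The main structural result of ORS, their Theorem 4, determines for $c\ge4$ all facet-defining inequalities of $P(G,c)$ with integral coefficients and right-hand side 1. We know of no proof other than theirs. To show that their list is complete, they treat three cases, according to whether none, one, or several of the vertex variables have coefficient 1. That the listed inequalities are valid and facet-defining is established separately for each class:

- the upper bounds are handled by exhibiting independent solutions;
- the clique inequalities are handled by an inheritance lemma and a theorem of Park, Lee and Park (1996);
- the two-partition inequalities are handled by the same lemma and an inspection of a proof of Grötschel and Wakabayashi (1990), which is where the bound $c\ge4$ enters.

Our aim is twofold. First, we replace the three cases by one argument. Second, we prove the facet property for all three classes at once, without inheritance lemmas or results on other polytopes. Both directions use only solutions with at most three nonzero entries, so $c\ge3$ suffices.

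Several ingredients come from earlier work. Testing the variables with coefficient 1 on small solutions is the idea of ORS, and it parallels the treatment of clique facets of set packing polytopes (Padberg, 1973). For the clique partitioning polytope, the facets with right-hand side 1 or 2 were determined by Oosten, Rutten and Spieksma (2001). Regarding vertex variables as edges at an extra vertex is familiar from the correspondence between the boolean quadric and cut polytopes (De Simone, 1990). A general framework for constraints such as (4) below, with generalized clique inequalities, is given by Müller and Schulz (2002). Our contribution is the uniform proof.

Section 2 recalls and rewrites the formulation, section 3 contains the proof, and section 4 concludes.

## 2 A formulation with an auxiliary vertex

Let $n=|V|\ge1$. There is a variable $y_i$ for each $i\in V$, and a variable $x_{ij}=x_{ji}$ for each two distinct vertices $i,j\in V$, adjacent or not. The polytope $P(G,c)$ is the convex hull of the $\{0,1\}$-vectors satisfying the *triangle*, *connectivity* and *capacity* constraints

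$$x_{ij}+x_{ik}-x_{jk}\le1\qquad\text{for all distinct } i,j,k\in V, \tag{1}$$

$$y_i+y_j-x_{ij}\le1\qquad\text{for all } \{i,j\}\in E, \tag{2}$$

$$\sum_{j\in V\setminus\{i\}}x_{ij}\le c-1\qquad\text{for all } i\in V. \tag{3}$$

Introduce a new vertex $0$, let $W=V\cup\{0\}$, and put

$$z_{0i}=y_i,\qquad z_{ij}=x_{ij}\qquad(i,j\in V).$$

The variables are now indexed by the two-element subsets of $W$, which we call *pairs*. We write $st$ for $\{s,t\}$ and identify a set of pairs with its incidence vector. Constraints (1) and (2) both take the form

$$z_{st}+z_{su}-z_{tu}\le1, \tag{4}$$

where either $s,t,u\in V$, or $s=0$ and $tu\in E$. In these two situations we call the pairs $st$ and $su$ *linked*.

A *fan* $(s,T)$ consists of a vertex $s\in W$ and a nonempty set $T\subseteq V\setminus\{s\}$ such that any two of the *spokes* $st$ $(t\in T)$ are linked. This is automatic if $s\in V$, and it means that $T$ is a clique of $G$ if $s=0$. The *fan inequality* is

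$$f^{\mathrm T}z:=\sum_{t\in T}z_{st}-\sum_{tu\subseteq T}z_{tu}\le1. \tag{5}$$

The fan inequalities are exactly the three classes in Theorem 4 of ORS:

| Fan | Inequality (5) | Name in ORS |
|---|---|---|
| $s=0$, $T=\{i\}$ | $y_i\le1$ | upper bound |
| $s=0$, $\lvert T\rvert\ge2$ | $\sum_{t\in T}y_t-\sum_{tu\subseteq T}x_{tu}\le1$ | clique inequality with $p=1$ |
| $s\in V$ | $\sum_{t\in T}x_{st}-\sum_{tu\subseteq T}x_{tu}\le1$ | two-partition inequality with $S=\{s\}$ |

## 3 Polyhedral results

### 3.1 Small feasible solutions

**Lemma 1.** *Let $c\ge3$. A set of at most two pairs is feasible unless it consists of two linked pairs. Every triangle $\{st,su,tu\}$ on $W$ is feasible.*

**Proof.** In such a set each vertex lies in at most $2\le c-1$ pairs, so (3) holds. A set violates (4) only if it contains two linked pairs without the third side of their triangle. □

In particular, $P(G,c)$ contains the zero vector and the unit vectors, so it is full dimensional.

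### 3.2 The facets of $P(G,c)$ with right-hand side 1

**Theorem 1.** *Let $G$ be a graph and let $c\ge3$. The facet-defining inequalities of $P(G,c)$ with integral coefficients and right-hand side 1 are precisely the fan inequalities, except that the bounds $x_{ij}\le1$ are omitted when $n\ge3$.*

**Proof.** *Validity.* A feasible set containing exactly $k$ spokes of a fan contains, by (4), the $\binom k2$ pairs joining their ends in $T$. Hence $f^{\mathrm T}z\le k-\binom k2\le1$.

*Necessity.* Let $w^{\mathrm T}z\le1$ be facet-defining, with $w$ integral, and let $D=\{e: w_e>0\}$. This set is nonempty, since the facet is nonempty and $z\ge0$. We apply Lemma 1. Single pairs are feasible, so $w_e=1$ on $D$. Any two members of $D$ have total weight 2, so they are linked, say $st$ and $su$. Their triangle is feasible, so $w_{tu}\le-1$. Every further member of $D$ meets both $st$ and $su$ and differs from $tu$, so it contains $s$.

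Thus $D$ is the set of spokes of a fan (take $s=0$ if $D=\{0t\}$), and $w\le f$ componentwise. On the facet we get $1=w^{\mathrm T}z\le f^{\mathrm T}z\le1$. A facet lies in only one hyperplane, so $w=f$.

If $n\ge3$, the bound $x_{ij}\le1$ is the average of the distinct constraints $x_{ij}+x_{ik}-x_{jk}\le1$ and $x_{ij}+x_{jk}-x_{ik}\le1$. As ORS also note, it is therefore not facet-defining.

*Sufficiency.* Let $(s,T)$ be a fan that is not omitted, so that $|T|\ge2$ if $s\in V$ and $n\ge3$. Call a feasible set *tight* if it satisfies (5) at equality. Let $w$ be any real vector with $w^{\mathrm T}z=1$ for all tight $z$. We show that $w=f$. The tight vectors then have full rank, which means that (5) defines a facet.

(a) Each spoke by itself is tight, so $w_{st}=1$ for all $t\in T$.

(b) Let $e$ be a pair with $s\notin e$ and $e\not\subseteq T$. Some spoke is not linked to $e$. Indeed, if the spoke $st$ is linked to $e$, then $e=tu$ with $s,t,u\in V$ and $u\notin T$; so there is a second spoke, and it is disjoint from $e$. A spoke not linked to $e$ forms a tight set with $e$, whence $w_e=0$.

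(c) For $t\in T$ and $u\in W\setminus\{s,t\}$, the triangle $\{st,su,tu\}$ is tight, so $w_{su}+w_{tu}=0$. If $u\in T$, this gives $w_{tu}=-1$ by (a). If $u\notin T$, it gives $w_{su}=0$ by (b).

This accounts for every pair, so $w=f$. □

By the table in section 2, Theorem 1 contains Theorem 4 of ORS and says exactly which of the listed inequalities define facets. In particular, the connectivity constraints (2) define facets for $c\ge3$. This is the case $p=1$, $|U|=2$ of the clique inequalities, which the condition $|U|\ge p+2$ printed in Corollary 3 of ORS would exclude.

The hypothesis $c\ge3$ cannot be weakened to $c\ge2$. For $c=2$ and $n\ge3$, constraint (3) gives $x_{ij}+x_{ik}\le1$. The face of the fan inequality (1) then also lies in the hyperplane $x_{jk}=0$, so it is not a facet.

### 3.3 Ties with other polytopes

The *capacitated clique partitioning polytope* is the convex hull of the $\{0,1\}$-vectors $x$ satisfying (1) and (3). For $c\ge n$ it is the clique partitioning polytope. The same proof applies to it; the uncapacitated case is known from Oosten *et al.* (2001).

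**Corollary 1.** *Let $n\ge3$ and $c\ge3$. The facet-defining inequalities of the capacitated clique partitioning polytope with integral coefficients and right-hand side 1 are precisely the inequalities (5) with $s\in V$ and $|T|\ge2$.*

**Proof.** Leave out the vertex $0$. Lemma 1 and the proof of Theorem 1 hold unchanged with $W=V$. □

## 4 Conclusions and summary

With one auxiliary vertex, the triangle and connectivity constraints become a single type of constraint, and the three classes of ORS become the single class of fan inequalities. For $c\ge3$, the feasibility of single pairs, of two unlinked pairs and of triangles then gives both directions of the characterization. These solutions force every facet with integral coefficients and right-hand side 1 to come from a fan, and they determine all coefficients of each fan inequality listed in Theorem 1.
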